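# Replica symmetry, Gaussian priors and the Marchenko-Pastur edge in multi-layer spin-glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analog bipartite spin-glass yields the Marchenko-Pastur law through a replica symmetric computation. We ask how far replica symmetry survives a change of the priors. We consider mean-field spin-glasses with Gaussian couplings on any connected architecture of layers, convex or not, with a confining potential for the self-overlaps. Each prior is either a centered Gaussian or has tails lighter than every Gaussian.

First, we prove that replica symmetry implies the de Almeida-Thouless condition, at any temperature. Next, if the priors are symmetric and not all Gaussian, the spin correlation matrix has either no macroscopic eigenvalue or unboundedly many, so there is no replica symmetric glassy phase. Finally, for centered priors and the usual quartic regularization, the bipartite model is replica symmetric at all temperatures if and only if both priors are Gaussian. The mechanism is spectral: an unstable pure state would need more outliers than a generalized Marchenko-Pastur spectrum can have.

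**Keywords:** Spin Glasses, Boltzmann Machines, Replica Symmetry Breaking, Random Matrix Theory

## 1 Introduction

Since Parisi's solution of the Sherrington-Kirkpatrick (SK) model, the first question asked about a disordered system is whether replica symmetry holds. For the SK model and its convex relatives, the rigorous answers rest on Guerra's interpolation and on the Parisi variational principle. Restricted and deep Boltzmann machines, including the Hopfield model, lack the convexity that gives a sign to the interpolation. Their phase diagrams are therefore commonly drawn under a replica symmetric ansatz, for a variety of priors [2].

Agliari, Alemanno, Barra and Fachechi [1] applied this ansatz to the *analog* bipartite model, where both priors are Gaussian, and recovered the Marchenko-Pastur law from its free energy. They remark that no breaking of replica symmetry is expected for analog models, and they recall that the structure of the noise in bipartite models appears insensitive to the priors. They also note that the upper spectral edge $\gamma_+=(1+\sqrt\alpha)^2$ mirrors the critical temperature of the Hopfield model.

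In this paper we prove that their expectation is correct for the regularized analog model, and that it is a property of the Gaussian prior alone. Our setting is a connected architecture of layers with Gaussian couplings, Gaussian or light-tailed priors, and a confining potential (assumptions (A) and (B) in Section 2). In this setting we show the following.

- Pure states obey Plefka's stability condition at every temperature (Theorem 1). Consequently, replica symmetry implies the de Almeida-Thouless condition (Theorem 2).
- If the priors are symmetric and at least one is not Gaussian, the number of macroscopic eigenvalues of the spin correlation matrix is zero or unbounded (Theorem 3). It is unbounded for the Hopfield model with Gaussian patterns at every temperature below $\sqrt{\gamma_+}$, and for Ising machines of any depth beyond their paramagnetic instability.
- With centered priors and the quartic regularization, the bipartite model is replica symmetric at all temperatures exactly when both priors are Gaussian (Theorem 4).

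More explicitly, we use the bridge of [1] in the opposite direction. To a pure state we attach a random matrix whose spectrum solves a generalized Marchenko-Pastur equation. If the state is unstable, its thermal fluctuations must put a finite weight on the outliers of this matrix. But the number of outliers is bounded, and the fluctuations of a pure state put no weight on a bounded number of directions. No formula for the free energy is needed, and the Hamiltonian is not perturbed.

We close with the earlier work. The stability conditions are due to de Almeida and Thouless [3] and to Plefka [4]. Necessity of the former was proved for the SK model by Toninelli [5], and for convex multi-species Ising models in [6,7]. Plefka's condition in convex models is studied in [8]. For zero-field Ising mixed $p$-spin models, Auffinger and Chen [9] showed that the origin belongs to the support of the Parisi measure. Arguin and Chatterjee [10] showed that stochastically stable overlap structures are trivial or infinite-dimensional. Counting macroscopic eigenvalues as a test of replica symmetry breaking was proposed in [11].

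Free energies of non-convex models have seen much recent progress [12,13,14], which we do not use. On the Gaussian side, the free energy is known for one layer [15,16] and for the spherical bipartite model [17]. To our knowledge, Theorems 1-3 for non-convex architectures with general priors, and the characterization in Theorem 4, are new.

## 2 The multi-layer spin-glass with generic priors

The set of sites $I$ is split into layers $I_1,\dots,I_L$, with $|I_s|/N\to\alpha_s\in(0,\infty)$. We write $s(i)$ for the layer of site $i$ and $\Pi_s$ for the projection on the coordinates in $I_s$.

The architecture is a nonzero, symmetric, irreducible $L\times L$ matrix $\Delta$ with nonnegative entries. It need not be positive semidefinite. We put $\Delta_{ij}=\Delta_{s(i)s(j)}$. The coupling matrix $J$ is symmetric, and the entries $J_{ij}$, $i\le j$, are independent centered Gaussians of variance $(1+\delta_{ij})\Delta_{ij}/N$.

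With $\hat x=x/\sqrt N$, the self-overlaps and the two-replica overlaps are the vectors of $\mathbb R^L$ given by
$$r_s(x)=|\Pi_s\hat x|^2,\qquad R_s(x^1,x^2)=\hat x^1\cdot\Pi_s\hat x^2 .$$
The Gibbs measure, whose average is $\langle\cdot\rangle$, is
$$G(dx)=\frac1Z\exp\Big(\frac12\,x\cdot Jx-NU(r(x))\Big)\prod_i\mu_{s(i)}(dx_i).\tag{2.1}$$
The temperature is absorbed in $\Delta$ and $U$. Throughout the paper we assume:

**(A)** No prior $\mu_s$ is a point mass. Each is either a centered Gaussian or *light-tailed*, meaning $\int e^{Kx^2}d\mu_s<\infty$ for all $K$.

**(B)** $U\in C^1([0,\infty)^L)$, and for every $K$ the function $U(r)-K\sum\sqrt{\Delta_{st}r_sr_t}$ is bounded below, the sum running over Gaussian layers $s,t$.

An external field on a light-tailed layer can be absorbed in its prior. The choice $U=0$ satisfies (B) when $\Delta_{st}=0$ for all Gaussian $s,t$. The *quartic regularization* $U(r)=\frac14r\cdot\Delta r$, as used in [15], always satisfies (B), and is a constant for Ising spins.

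The bipartite model has $L=2$, $(\alpha_1,\alpha_2)=(1,\alpha)$, $\Delta_{12}=\beta^2$ and $\Delta_{11}=\Delta_{22}=0$. Writing $x=(\varphi,z)$, its interaction is $\beta N^{-1/2}\sum\xi_i^\mu\varphi_iz_\mu$ with standard Gaussian $\xi$, as in [1]. When both priors are Gaussian, some regularization is needed to keep $Z$ finite.

The model is **replica symmetric** with order parameters $q,r\in[0,\infty)^L$ if
$$r(x^1)\to r,\qquad \min_\pm|R(x^1,x^2)\mp q|\to0$$
in probability under $\mathbb E\langle\cdot\rangle$. The sign allows for a global spin flip. We also consider the spin correlation matrix
$$\Sigma=\langle\hat x\hat x^T\rangle,\qquad\text{with eigenvalues }\lambda_1\ge\lambda_2\ge\cdots .$$
An eigenvalue is *macroscopic* when it stays away from zero.

To write the self-consistency equations, let $B_s$ be the open interval of those $b$ for which $e^{bx^2/2}$ is $\mu_s$-integrable. For $b\in B_s$, let $\mu_s^{h,b}$ be the probability measure proportional to $e^{hx+bx^2/2}\mu_s(dx)$. Given $0\le q\le r$, put
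$$\sigma_s^2=(\Delta q)_s,\qquad b_s=(\Delta(r-q))_s-2\partial_sU(r).\tag{2.2}$$
Let $M_s(h)$ be the mean of $\mu_s^{h,b_s}$, so that $M_s'(h)>0$ is its variance. With $g$ a standard Gaussian, we call $(q,r)$ a **solution** if, for all $s$, $b_s\in B_s$ and
$$q_s=\alpha_s\mathbb E\,M_s(\sigma_sg)^2,\qquad r_s-q_s=\alpha_s\mathbb E\,M_s'(\sigma_sg).\tag{2.3}$$
For $a\in[0,\infty)^L$, let $\rho(a)$ be the spectral radius of $\mathrm{diag}(a)\Delta$. It is continuous, nondecreasing and homogeneous in $a$. A solution is **stable** if it satisfies the de Almeida-Thouless condition
$$a_s:=\alpha_s\mathbb E\,M_s'(\sigma_sg)^2<\infty\ \text{ for all }s,\qquad\rho(a)\le1.\tag{2.4}$$

Below, $C$ and $c$ are positive constants independent of $N$. For random quantities, "$\to$" and $o(1)$ refer to convergence in probability. We often use that the law of $(J,x)$ is invariant under permutations within a layer. Fix $K_0$ such that the event $\Omega=\{\|J\|\le K_0\}$ has probability tending to one.

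**Lemma 1.** *On $\Omega$ we have $\langle e^{c|x|^2}\rangle\le e^{CN}$, and this remains true if finitely many spins are frozen at zero. Moreover,*
$$\lim_{K\to\infty}\limsup_N\,\max_i\,\mathbb E\,1_\Omega\langle x_i^21_{|x_i|>K}\rangle=0.\tag{2.5}$$

*Proof.* Split $x$ into its Gaussian layers $x_{\rm G}$ and its light-tailed layers $x_{\rm l}$. On $\Omega$, assumption (B) and Young's inequality bound the exponent in (2.1) by $C_\epsilon N+\epsilon|x_{\rm G}|^2+C_\epsilon|x_{\rm l}|^2$, for any $\epsilon>0$. Restricting every spin to a compact set gives $Z\ge e^{-CN}$. Integration against the product measure proves the first claim.

For a light-tailed layer and any $A$, the same bounds give $\langle\exp(A\sum_{i\in I_s}x_i^21_{|x_i|>K})\rangle\le e^{CN}$ once $K$ is large, with $C$ independent of $A$. Jensen's inequality then yields (2.5). For a Gaussian layer, the law of $(J,x)$ is invariant under rotations of that layer, so $\mathbb E1_\Omega\langle x_i^4\rangle\le C\,\mathbb E1_\Omega\langle r_s^2\rangle\le C$. ∎

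In particular there is $C_0$ such that, on $\Omega$, the region $|\hat x|>C_0$ gives an exponentially small contribution to every moment of $|\hat x|$.

## 3 Pure states and their cavity fields

### 3.1 The pinning scheme

We decompose $G$ by stochastic localization, following [18,19]. Put $\Phi(x)=(\hat x,r(x))$. Sample $x\sim G$, an independent $\omega$ uniform on $[0,\tau]$, and an independent standard Gaussian vector $W$. Observe
$$Y=(\omega,\ \sqrt\omega\,\Phi(x)+W).$$
We always take $\tau=\tau_N\to\infty$ with $1\le\tau_N\le\sqrt N$.

The conditional law $G_Y$ of $x$ given $(J,Y)$ is what we call a **pure state**. Its average is $\langle\cdot\rangle_Y$, and $G=\mathbb E[G_Y|J]$. We set
$$m=\langle\hat x\rangle_Y,\qquad q^Y_s=|\Pi_sm|^2,\qquad r^Y=\langle r(x)\rangle_Y .$$

**Lemma 2.** *(a) $\mathbb E[\|\mathrm{Cov}_Y\Phi\|_{\rm HS}^2\,|\,J]\le\langle|\Phi|^2\rangle/\tau$.*

*(b) Given $J\in\Omega$, the law of two independent samples from the same pure state has density at most $e^{C\tau}$ with respect to $G\otimes G$ on $\{|\hat x^1|,|\hat x^2|\le C_0\}$.*

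*(c) On $\Omega$, every orthogonal projection $\Pi$ depending only on $J$ satisfies $\mathbb E[|\Pi m|^2|J]\le e^{C\tau}\|\Pi\Sigma\Pi\|^{1/2}+o(1)$.*

*Proof.* At fixed $J$, the Gaussian channel satisfies $\frac d{d\omega}\mathbb E\,\mathrm{Tr}\,\mathrm{Cov}_Y\Phi=-\mathbb E\|\mathrm{Cov}_Y\Phi\|^2_{\rm HS}$ [18,19]. Integrating over $\omega$ gives (a).

Let $p(y|x)$ be the density of the observation at fixed $\omega$. The density in (b) is the average over $\omega$ of $\int p(y|x^1)p(y|x^2)\langle p(y|x)\rangle^{-1}dy$. Since $\langle p\rangle\ge e^{\langle\log p\rangle}$, this integral is at most
$$\exp\Big(\frac\omega2|\Phi(x^1)+\Phi(x^2)-\langle\Phi\rangle|^2+\frac\omega2\langle|\Phi|^2\rangle\Big).$$

For (c), write $|\Pi m|^2=\langle\hat x^1\cdot\Pi\hat x^2\rangle_Y$. Apply (b), Lemma 1, and the bound $\langle(\hat x^1\cdot\Pi\hat x^2)^2\rangle\le\|\Pi\Sigma\Pi\|\,\mathrm{Tr}\,\Sigma$. ∎

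Part (a) has two consequences that we use repeatedly. If $x\sim G_Y$, and $u$ has tight norm and is conditionally independent of $x$ given $(J,Y)$, then
$$u\cdot(\Phi(x)-\langle\Phi\rangle_Y)\to0.\tag{3.1}$$
Moreover,
$$\|\Sigma-\mathbb E[mm^T|J]\|_{\rm HS}\to0.\tag{3.2}$$

### 3.2 The cavity route

The next computation adapts the Gaussian approximation of cavity fields in [20]. See [21] for another use of contiguity in this context.

Let $T$ consist of a fixed number of sites from each layer. Let $x^\circ$ be $x$ with the spins in $T$ set to zero, and let $G'$ be the Gibbs measure with those spins frozen at zero. It depends only on the restriction $J'$ of $J$ to $I\setminus T$.

We compare two laws for $(J,x,Y)$, both with the same law of $J$. The law $\mathbb P$ is the one above. Under $\mathbb Q$ we draw $x^\circ\sim G'$, draw the spins in $T$ independently from their priors, and generate $Y$ from $x^\circ$. Lemma 2 applies to this cavity system. Let $m'$ and $r'$ be its conditional means of $\hat x^\circ$ and $r(x^\circ)$, which are functions of $(J',Y)$. Define the cavity fields
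$$h_i=\sqrt N\,(Jm')_i,\qquad i\in T,$$
and let $\nu_T$ be the law of $x_T$ under $G_Y$.

**Lemma 3.** *(a) The laws $\mathbb P$ and $\mathbb Q$ are mutually contiguous, and $|m-m'|+|r^Y-r'|\to0$.*

*(b) The variables $(q^Y,r^Y,(h_i),\nu_T)$ are tight. In every limit in law, almost surely, $b_{s(i)}\in B_{s(i)}$ for $i\in T$ and*
$$\nu_T=\bigotimes_{i\in T}\mu_{s(i)}^{h_i,\,b_{s(i)}},$$
*where $b$ is computed by (2.2) from the limit of $(q^Y,r^Y)$.*

*(c) If $d\in\mathbb R^I$ has uniformly bounded entries and is conditionally independent of $x\sim G_Y$ given $(J,Y)$, then $N^{-1}\sum_id_i(x_i^2-\langle x_i^2\rangle_Y)\to0$.*

*Proof.* (a) We have $d\mathbb P/d\mathbb Q=e^{\mathcal E}/z(J)$, where
$$\mathcal E=\sum_{i\in T}x_i(Jx^\circ)_i+\frac12\sum_{i,j\in T}J_{ij}x_ix_j-N\big[U(r(x))-U(r(x^\circ))\big]+\log\frac{p(Y|x)}{p(Y|x^\circ)}.$$
The variables $x_i$, $(Jx^\circ)_i$ and $r(x^\circ)$ are tight under both laws. Under $\mathbb P$ this follows from Lemma 1, the bound $|Jx|\le K_0|x|$ on $\Omega$, and permutation invariance. Under $\mathbb Q$ the field $(Jx^\circ)_i$ is conditionally Gaussian with tight variance. Since $\tau|\Phi(x)-\Phi(x^\circ)|^2\to0$, under both laws
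$$\mathcal E=\sum_{i\in T}\big[x_i(Jx^\circ)_i-\partial_{s(i)}U(r(x^\circ))\,x_i^2\big]+o(1),\tag{3.3}$$
and $\mathcal E$ is tight. The identities $z=\mathbb E_{\mathbb Q}[e^{\mathcal E}|J]$ and $1/z=\mathbb E_{\mathbb P}[e^{-\mathcal E}|J]$ show that $\log z$ is tight. Thus the log-likelihood ratio is tight under both laws, which gives mutual contiguity.

Let $u$ be a unit vector along $(m-m',r^Y-r')$. Apply (3.1) to the full system under $\mathbb P$ and to the cavity system under $\mathbb Q$. By contiguity both statements hold under $\mathbb P$, and subtracting them completes (a).

(b) Fix $\phi\in C_c(\mathbb R^T)$ and let $\chi=1_{|\hat x^\circ|\le C_0}$. Then
$$\nu_T(\phi)=z_Y^{-1}\,\mathbb E_{\mathbb Q}[\phi\chi e^{\mathcal E}|J,Y]+o(1),\qquad z_Y=\mathbb E_{\mathbb Q}[e^{\mathcal E}|J,Y].$$
Here $\log z_Y$ is tight, because $z_Y/z$ is the likelihood ratio of $(J,Y)$. Under $\mathbb Q$, the variable $\phi\chi e^{\mathcal E}$ has bounded moments of all orders, and $m',r'$ are bounded with probability tending to one. We may therefore replace $\mathcal E$ by the sum in (3.3), with $r'$ in place of $r(x^\circ)$.

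Write $(Jx^\circ)_i=h_i+\tilde h_i(x^\circ)$. Under $\mathbb Q$, the rows of $J$ indexed by $T$ are independent of $(J',Y,x^\circ)$. With respect to these rows, the $\tilde h_i$ are independent centered Gaussian processes, with covariance
$$\sum_t\Delta_{s(i)t}\,(\hat x^{\circ1}-m')\cdot\Pi_t(\hat x^{\circ2}-m').$$
By (3.1), this tends to zero for two independent samples of the cavity state. For a single sample it equals $(\Delta(r'-q'))_{s(i)}+o(1)$, where $q'_t=|\Pi_tm'|^2$. Computing the first two moments with respect to the rows, we get
$$\mathbb E_{\mathbb Q}\big[\chi\,e^{\sum_Tx_i\tilde h_i}\,\big|\,J,Y,x_T\big]=\exp\Big(\frac12\sum_{i\in T}(\Delta(r'-q'))_{s(i)}x_i^2\Big)+o(1).$$
On the event where $m',r'$ are bounded, the error vanishes in $L^2$, uniformly for $x_T$ in compact sets. The $h_i$ are tight under $\mathbb Q$, hence under $\mathbb P$. Using (a), we conclude that
$$\nu_T(\phi)=z_Y^{-1}\int\phi\prod_{i\in T}e^{h_ix_i+b_{s(i)}x_i^2/2}\mu_{s(i)}(dx_i)+o(1).$$
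Since $x_T$ is tight, every limit of $\nu_T$ is a probability measure. Letting $\phi$ run through a countable determining family proves both claims in (b).

(c) By (b), $\mathrm{Cov}_Y(x_i^2\wedge K,x_j^2\wedge K)\to0$ for $i\ne j$. By permutation invariance, the conditional variance of $N^{-1}\sum d_i(x_i^2\wedge K)$ tends to zero. The truncation is removed by (2.5). ∎

### 3.3 Self-consistency equations at finite rank

A pure state is selected with a bias that depends on the couplings, so the fields $h_i$ need not be Gaussian under $\mathbb P$. We now show that their empirical law is Gaussian when $\Sigma$ has boundedly many macroscopic eigenvalues. For $K\in\mathbb N$, define
$$v_i^K=\frac12\big\langle(x_i^1-x_i^2)^2\wedge K\big\rangle_Y,\qquad a_s^K=\frac1N\sum_{i\in I_s}(v_i^K)^2 .$$

**Proposition 4.** *Fix $k$ and a sequence $\epsilon_N\to0$, and let $A=\{\lambda_{k+1}\le\epsilon_N\}$. Let $\tau_N\to\infty$ slowly enough. In every limit in law of $(1_A,q^Y,r^Y,(a^K)_K)$, almost surely on $\{1_A=1\}$, the limit $(q,r)$ is a solution, and $a_s^K\uparrow\alpha_s\mathbb E M_s'(\sigma_sg)^2$ as $K\to\infty$.*

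*Proof.* Let $T$ consist of $n$ sites of layer $s$. Let $\Sigma'$ be the correlation matrix of $G'$, with eigenvalues $\lambda_j'$.

Choose a unit vector $u$ in the span of the top $k+1$ eigenvectors of $\Sigma'$, orthogonal to the top $k$ eigenvectors of $\Sigma$. Then $1_A\,u\cdot\hat x^\circ\to0$ under $\mathbb P$, hence under $\mathbb Q$. By Lemma 1,
$$1_A\lambda'_{k+1}\le1_A\,u\cdot\Sigma'u\to0.$$
Let $\Pi'$ project on the top $k$ eigenvectors of $\Sigma'$. By Lemma 2(c) and a diagonal argument, if $\tau_N$ grows slowly enough then $1_A|m'-\Pi'm'|\to0$ for all $n$ and $s$.

Under $\mathbb Q$, given $(J',Y)$, the difference $h_i-\sqrt N(J\Pi'm')_i$ is a centered Gaussian of variance at most $C|m'-\Pi'm'|^2$. It therefore tends to zero on $A$, under both laws.

The range of $\Pi'$ depends only on $J'$. Given $J'$, the rows $\sqrt NJ_{i\cdot}$, $i\in T$, restricted to this range, are i.i.d. centered Gaussian vectors. This holds under $\mathbb P$ too, since it concerns only the law of $J$. Hence, on $A$,
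$$h_i=g_i\cdot\vartheta+o(1),\qquad|\vartheta|^2=(\Delta q^Y)_s+o(1).\tag{3.4}$$
Here the $g_i$ are i.i.d. standard Gaussian vectors of $\mathbb R^k$. The vector $\vartheta\in\mathbb R^k$ may depend on them, but it is the same for all $i\in T$.

Let $\nu_i$ be the law of $x_i$ under $G_Y$, and let $\mathcal P_s$ be the empirical distribution of $(\nu_i)_{i\in I_s}$. It is tight by (2.5). Pass to a subsequence along which all the variables above converge in law, for every $n$. For a bounded continuous function $F$ of a probability measure, permutation invariance gives
$$\mathbb E\Big|\mathcal P_s(F)-\frac1n\sum_{i\in T}F(\nu_i)\Big|^2\le\frac Cn .$$
In the limit, on $A$, Lemma 3(b) and (3.4) give $\nu_i=\mu_s^{g_i\cdot\vartheta,b_s}$ with $|\vartheta|=\sigma_s$.

The function $(g_i,\vartheta,b)\mapsto F(\mu_s^{g_i\cdot\vartheta,b})$ is bounded and continuous. So the law of large numbers holds uniformly for $(\vartheta,b)$ in compact subsets of $\mathbb R^k\times B_s$. The law of $(\sigma_s,b_s)$ does not depend on $n$. Letting $n\to\infty$, we obtain
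$$\mathcal P_s(F)=\mathbb E_gF(\mu_s^{\sigma_sg,\,b_s})\quad\text{almost surely on }A.$$
Finally, $q_s^Y$, $r_s^Y$ and $a^K_s$ are $|I_s|/N$ times the $\mathcal P_s$-averages of the squared mean, the second moment and the squared truncated variance. These averages pass to the limit by (2.5). This gives (2.3), and monotone convergence gives the last claim. ∎

## 4 Pure states and the Marchenko-Pastur law

For $d\in\mathbb C^I$ put
$$S(d)_i=\frac1N\sum_j\Delta_{ij}d_j,\qquad e_s(d)=\frac1N\sum_{i\in I_s}d_i^2 .$$
We need the following classical generalization of the Marchenko-Pastur theorem ([22,23], with uniqueness in [24]). For $\Lambda\in\mathbb R^I$ and $\eta>0$, the system
$$1/\mathfrak m_i+S(\mathfrak m)_i=\Lambda_i-\mathrm i\eta\tag{4.1}$$
has a unique solution with all $\operatorname{Im}\mathfrak m_i>0$. For fixed $\eta$, uniformly over $\Lambda$ with bounded entries,
$$\frac1N\,\mathbb E\,\mathrm{Tr}\,\Pi_s(\mathrm{diag}\,\Lambda-J-\mathrm i\eta)^{-1}-\frac1N\sum_{i\in I_s}\mathfrak m_i\to0 .$$

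### 4.1 A uniform bound on the number of outliers

For $d$ with positive entries, define
$$H_d=\mathrm{diag}\big(1/d+S(d)\big)-J,\qquad\mathcal R_d=(H_d-\mathrm i\eta)^{-1}.$$
In the bipartite model with $d$ constant on each layer, set $\theta=\beta^2d_1d_2$. Then $H_d$ is positive definite when the Wishart matrix has norm below $\theta^{-1}+1+\alpha+\alpha\theta$. This number is at least $\gamma_+$, with equality exactly when $\rho(e(d))=\sqrt\alpha\,\theta=1$. Marginal stability thus corresponds to the Marchenko-Pastur edge.

The vector $d$ that we shall use depends on $J$, so we need estimates that are uniform in $d$.

**Lemma 5.** *Fix $\epsilon\in(0,1)$ and $0<d_-<d_+$. Let $\mathcal D=\{d\in[d_-,d_+]^I:\rho(e(d))\le1-\epsilon\}$. There are $\delta>0$, $k$ and $C$ such that, for each small $\eta>0$, with probability tending to one the following hold for all $d\in\mathcal D$:*

*(a) $H_d$ has at most $k$ eigenvalues below $\delta$;*

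*(b) $\|S(\mathrm{diag}\,\mathcal R_d)-S(d)\|_\infty\le C\eta$.*

*Proof.* We first show that, for a deterministic $d$ with entries in a fixed compact subset of $(0,\infty)$,
$$\lambda_{\min}(H_d)\ge-o(1),\tag{4.2}$$
uniformly in the choice of $d$. On the unit vectors $u$ with prescribed norms $|\Pi_su|^2=r_s$, compare
$$X_u=u\cdot Ju,\qquad X'_u=\frac2{\sqrt N}\sum_i\sqrt{(\Delta r)_{s(i)}}\,g_iu_i,$$
where the $g_i$ are independent standard Gaussians. With $R_s=u\cdot\Pi_su'$,
$$\mathbb E(X'_u-X'_{u'})^2-\mathbb E(X_u-X_{u'})^2=\frac4N(r-R)\cdot\Delta(r-R)\ge0,$$
since both $r-R$ and $\Delta$ have nonnegative entries. The Sudakov-Fernique inequality and completion of the square give
$$\mathbb E\sup_u\Big(X_u-\sum_i\frac{u_i^2}{d_i}\Big)\le\frac1N\sum_id_i(\Delta r)_{s(i)}=\sum_iS(d)_iu_i^2 .$$
The last expression depends only on $r$. Gaussian concentration and a finite net of values of $r$ yield (4.2).

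Now let $d\in\mathcal D$ and $E=\mathrm{diag}\,e(d)$. For small $\zeta\in\mathbb C^L$, put $d_i^\zeta=(1/d_i-\zeta_{s(i)})^{-1}$. The vector
$$\Psi(\zeta)=1/d+S(d)-1/d^\zeta-S(d^\zeta)$$
is constant on layers, and $\Psi(\zeta)=(1-\Delta E)\zeta+O(|\zeta|^2)$. By compactness, $(1-\Delta E)^{-1}$ is bounded uniformly on $\mathcal D$. By the Neumann series, $p=(1-\Delta E)^{-1}\mathbf 1$ has entries at least $1$.

(a) Take $\zeta=8\delta p$, with $\delta$ a small constant. Then $H_d\succeq H_{d^\zeta}+4\delta$. By (4.2), for large $N$ we have $\lambda_{\min}(H_d)\ge3\delta$ with probability above $1/2$.

The sum of the $k$ lowest eigenvalues is a $C\sqrt{k/N}$-Lipschitz function of the underlying standard Gaussians, and its median is at least $3k\delta$. Hence the probability that $k$ eigenvalues lie below $2\delta$ is at most $2e^{-ckN}$. There is a net in $\mathcal D$ of cardinality $e^{CN}$ that approximates every $H_d$ within $\delta$ in norm. For large $k$, a union bound proves (a).

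(b) By the inverse function theorem, $\Psi(\zeta)=\mathrm i\eta\mathbf 1$ has a solution $\zeta=\mathrm i\eta p+O(\eta^2)$. The entries of $d^\zeta=d+O(\eta)$ then have positive imaginary parts. So $d^\zeta$ is the solution of (4.1) for $\Lambda=1/d+S(d)$, which proves (b) in mean for fixed $d$.

The normalized traces of $\Pi_s\mathcal R_d$ are $C/(\eta^2N)$-Lipschitz in the underlying Gaussians. Deviations of size $\eta$ therefore have probability at most $2e^{-c(\eta)N^2}$. A net of cardinality $e^{C(\eta)N}$ completes the proof. ∎

### 4.2 From Random Matrices back to Statistical Mechanics

**Theorem 1.** *Assume (A) and (B), and let $\tau_N\to\infty$ with $\tau_N\le\sqrt N$. For every $K$ and every $\epsilon>0$, the pure states satisfy Plefka's condition:*
$$\mathbb P\big(\rho(a^K)\ge1+\epsilon\big)\to0 .$$

The idea is that the difference of two replicas acts on $J$ as a spike, in the sense of [25]. Instability would make this spike supercritical.

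*Proof.* **Step 1: the test matrix.** Fix $\epsilon\in(0,1)$, $\kappa>0$ and $\ell\in\mathbb N$. Draw $n=2\ell+2$ independent replicas from the same state $G_Y$. Define
$$w=\frac{\hat x^1-\hat x^2}{\sqrt2},\qquad\tilde v_i=\kappa+\frac1{2\ell}\sum_{j=1}^\ell\big[(x_i^{2j+1}-x_i^{2j+2})^2\wedge K\big],\qquad d=\sqrt{\frac{1-\epsilon}{\rho(e(\tilde v))}}\ \tilde v .$$
The vector $d$ depends only on $x^3,\dots,x^n$, and it belongs to a set $\mathcal D$ as in Lemma 5. Put
$$\bar c_s=\frac1N\sum_{i\in I_s}d_i\,\mathrm{Var}_Y(x_i).$$

Given $(J,Y)$, with probability at least $1/2$ we have $N^{-1}\sum(\tilde v_i-v_i^K)^2\le C(\kappa^2+K^2/\ell)$. Also $\mathrm{Var}_Y(x_i)\ge v_i^K$. On that event, if $\rho(a^K)\ge1$, then $\rho(\bar c)$ is at least $\sqrt{(1-\epsilon)\rho(a^K)}$, up to an error that vanishes as $\kappa\to0$ and $\ell\to\infty$. Since $\epsilon$ is arbitrary, it suffices to prove
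$$\mathbb P(\rho(\bar c)\ge1)\to0.\tag{4.3}$$

**Step 2: integration by parts.** Fix $\eta>0$ and two layers $s,t$. Write $D=\mathrm{diag}\,d$ and $\mathcal R=\mathcal R_d$. Let $S_\eta$ be the diagonal matrix with entries $S(\mathrm{diag}\,\mathcal R)$. Put $y=D\Pi_sw$ and $u=\mathcal R\Pi_tw$. Dot products are bilinear. We claim that
$$X:=y\cdot(J-S_\eta)u-\sum_{l=1,2}\sum_{t'}\Delta_{st'}(y\cdot\hat x^l)(u\cdot\Pi_{t'}\hat x^l)\to0.\tag{4.4}$$

To prove this we may condition $G$ on $\{|\hat x|\le C_0\}$. That changes the law of $(J,x^1,\dots,x^n)$ by $o(1)$ in total variation, and Lemma 2(a) still holds. Now $y$ and $u$ are bounded, and $|X|\le C(1+\|J\|)$.

Let $\partial_{ij}$ be the derivative in $J$ along $\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T$. Then $\mathbb EJ_{ij}F=N^{-1}\Delta_{ij}\mathbb E\,\partial_{ij}F$. The density of $(Y,x^1,\dots,x^n)$ given $J$ has logarithmic derivative
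$$\Xi_{ij}=\sum_{l=1}^nx_i^lx_j^l-(n-1)\langle x_ix_j\rangle_Y-\langle x_ix_j\rangle .$$
Therefore
$$\mathbb E[\bar X\,y\cdot Ju]=\frac1N\sum_{i,j}\Delta_{ij}\,\mathbb E\big[y_i(\partial_{ij}u_j)\bar X+y_iu_j\,\partial_{ij}\bar X+y_iu_j\,\Xi_{ij}\bar X\big].$$
We treat the three terms in turn.

- Since $\partial_{ij}u_j=\mathcal R_{jj}u_i+\mathcal R_{ji}u_j$, the first term is $\mathbb E[\bar X\,y\cdot S_\eta u]+O(1/N)$.
- The second term is the mean derivative of $\bar X$ along a matrix of norm $O(1/N)$, so it is $O(1/N)$.
- In the third term, replicas $1$ and $2$ produce the double sum in (4.4). Every other contribution contains a factor $y\cdot\hat x'=w\cdot D\Pi_s\hat x'$, where $(d,x')$ is conditionally independent of $(x^1,x^2)$ given $(J,Y)$. This factor tends to zero by (3.1).

Hence $\mathbb E|X|^2\to0$, which proves (4.4). We now return to the unconditioned measure.

**Step 3: the spike.** With $w^+=(\hat x^1+\hat x^2)/\sqrt2$, we have $\sum_{l=1,2}\hat x^l(\hat x^l)^T=ww^T+w^+(w^+)^T$. By Lemma 3(c), for $l=1,2$,
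$$\hat x^l\cdot D\Pi_s\hat x^l=\frac1N\sum_{i\in I_s}d_i\langle x_i^2\rangle_Y+o(1).$$
By (3.1), $\hat x^1\cdot D\Pi_s\hat x^2=m\cdot D\Pi_sm+o(1)$. Thus $y\cdot w^+\to0$ and $y\cdot w=\bar c_s+o(1)$.

Introduce the $L\times L$ matrix $\Gamma_{st}=w\cdot\Pi_s\mathcal R\Pi_tw$. Then (4.4) becomes
$$y\cdot(J-S_\eta)u=\bar c_s(\Delta\Gamma)_{st}+o(1).\tag{4.5}$$

**Step 4: there are too few outliers.** By Lemma 5(a), the eigenvectors of $H_d$ with eigenvalue below $\delta$ span a space of dimension at most $k$. This space depends only on $(J,d)$. By Lemma 2(a), the projection of each $\Pi_tw$ on it tends to zero. Consequently $|u|\le C+o(1)$, with $C$ independent of $\eta$, and
$$f\cdot(\operatorname{Re}\Gamma)f\ge-o(1)\quad\text{uniformly over unit vectors }f\in\mathbb R^L.\tag{4.6}$$

Insert (4.5) and Lemma 5(b) in the identity $y\cdot(H_d-\mathrm i\eta)u=\delta_{st}\,y\cdot w$. Since $y\cdot D^{-1}u=\Gamma_{st}$, we find
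$$(1-\mathrm{diag}(\bar c)\Delta)\,\Gamma=\mathrm{diag}(\bar c)+O(\eta)+o(1).$$
Let $f\ge0$ be a unit vector with $\Delta\,\mathrm{diag}(\bar c)f=\rho(\bar c)f$. Then
$$(1-\rho(\bar c))\;f\cdot(\operatorname{Re}\Gamma)f=\sum_s\bar c_sf_s^2+O(\eta)+o(1).$$
The vector $\bar c$ is bounded with probability tending to one. If $\rho(\bar c)\ge1$, the left side is at most $o(1)$ by (4.6). On the same event,
$$\sum_s\bar c_sf_s^2\ge\frac{|\mathrm{diag}(\bar c)f|^2}{\|\bar c\|_\infty}\ge\frac1{\|\Delta\|^2\|\bar c\|_\infty}.$$
For small $\eta$ these bounds are incompatible. This proves (4.3). ∎

**Corollary 6.** *The solutions in Proposition 4 are stable.*

*Proof.* In the limit, $\rho(a^K)\le1$ for every $K$. Since $\rho(a^K)\ge\Delta_{st}\sqrt{a_s^Ka_t^K}$ and the limits $a_t$ are positive, every $a_s$ is finite. Now let $K\to\infty$. ∎

## 5 Replica symmetry and the analog model

### 5.1 The de Almeida-Thouless condition is necessary

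**Theorem 2.** *Assume (A) and (B). If the model is replica symmetric with order parameters $(q,r)$, even along a subsequence of sizes, then $(q,r)$ is a stable solution and $\lambda_2\to0$.*

*Proof.* Let $\tau_N$ grow slowly. By Lemma 2(b), two replicas from the same pure state still have overlap $\pm q+o(1)$. By (3.1), their overlap is also $q^Y+o(1)$, and $q^Y\ge0$. So $q^Y\to q$. Likewise $r^Y\to r$.

Put $\bar q=\sum_sq_s$. The positive semidefinite matrix $\mathbb E[mm^T|J]$ has trace $\bar q+o(1)$. By (3.2), its squared Hilbert-Schmidt norm is $\langle(\hat x^1\cdot\hat x^2)^2\rangle+o(1)=\bar q^2+o(1)$. Hence its second eigenvalue tends to zero, and so does $\lambda_2$. Apply Proposition 4 and Corollary 6 with $k=1$. ∎

### 5.2 Zero or unboundedly many macroscopic eigenvalues

**Lemma 7.** *Let $(q,r)$ be a stable solution with $q\ne0$. Then all $q_s$ and $\sigma_s$ are positive. Moreover, if*
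$$\mathbb E\,M_s(\sigma_sg)^2\le\sigma_s^2\,\mathbb E\,M_s'(\sigma_sg)^2\tag{5.1}$$
*holds for every $s$, then it is an equality for every $s$.*

*Proof.* If $q_t>0$ and $\Delta_{st}>0$, then $\sigma_s>0$. As $M_s$ is strictly increasing, $q_s>0$. Irreducibility gives the first claim.

The inequalities (5.1) say that $q\le\mathrm{diag}(a)\Delta q$. If one of them were strict, pairing with the positive left Perron eigenvector would give $\rho(a)>1$. ∎

**Theorem 3.** *Assume (A) and (B). Suppose that all priors are symmetric and at least one is not Gaussian. Then, for every $k$ and every $\epsilon>0$,*
$$\lim_{\delta\downarrow0}\limsup_{N\to\infty}\mathbb P(\lambda_1\ge\epsilon,\ \lambda_k\le\delta)=0,\tag{5.2}$$
*and the model is never replica symmetric with $q\neq0$. If in addition there is no stable solution with $q=0$, then the model is not replica symmetric and, for every $k$,*
$$\lim_{\delta\downarrow0}\limsup_{N\to\infty}\mathbb P(\lambda_k\le\delta)=0.\tag{5.3}$$

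*Proof.* Suppose that a stable solution has $q\ne0$. Each $M_s$ is odd, so (5.1) is the Gaussian Poincaré inequality. By Lemma 7 it is an equality, which forces each $M_s$ to be linear. Then each $\mu_s^{0,b_s}$ has a quadratic log-Laplace transform, so it is Gaussian. This is impossible for a light-tailed prior. Hence every stable solution has $q=0$, and the claims about replica symmetry follow from Theorem 2.

Suppose that (5.2) fails. Then, along a subsequence, there are $\epsilon_N\to0$ such that $A=\{\lambda_{k+1}\le\epsilon_N\}$ satisfies $\mathbb P(A\cap\{\lambda_1\ge\epsilon\})\ge c$. Proposition 4 and Corollary 6 give $1_A|m|\to0$. By (3.2) and Lemma 1, $1_A\lambda_1\to0$, a contradiction.

If there is no stable solution at all, the same two results force $\mathbb P(A)\to0$ for every sequence $\epsilon_N\to0$. This is (5.3). ∎

A mixture of $k$ measures, each giving $\hat x$ a covariance of vanishing norm, has $\lambda_{k+1}\to0$. Thus (5.3) rules out any description of the Gibbs measure by finitely many pure states. Here are two examples with $U=0$.

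- **Ising machines of any depth.** The solution with $q=0$ has $a_s=\alpha_s$. So (5.3) holds whenever $\mathrm{diag}(\alpha_s)\Delta$ has spectral radius above one. In the bipartite model this reads $\sqrt\alpha\,\beta^2>1$.
- **The Hopfield model with Gaussian patterns.** Take $\mu_1$ Ising and $\mu_2$ standard Gaussian. Integrating out the second layer gives the Hopfield model at temperature $\beta^{-2}$. A solution with $q=0$ has $b_2=\beta^2$, so it requires $\beta<1$. It then has $\rho(a)=\sqrt\alpha\,\beta^2/(1-\beta^2)$. Hence (5.3) holds at every temperature below $1+\sqrt\alpha=\sqrt{\gamma_+}$.

In both bipartite examples, these thresholds are the boundaries of the regions where the free energy is known to be annealed [26,27].

### 5.3 A characterization of the analog model

**Theorem 4.** *Consider the bipartite model with $\alpha>0$, centered priors satisfying (A), and the quartic regularization $U=\beta^2r_1r_2/2$. It is replica symmetric for every $\beta>0$ if and only if both priors are Gaussian.*

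*For standard Gaussian priors, the order parameters are*
$$q=\big(v_1(1-v_1),\ \alpha v_2(1-v_2)\big),\qquad r=q+(v_1,\alpha v_2).$$
*Here $v_1=v_2=1$ if $\sqrt\alpha\,\beta^2\le1$. Otherwise $(v_1,v_2)$ is the unique point of $(0,1)^2$ with*
$$\sqrt\alpha\,\beta^2v_1v_2=1,\qquad1-v_1=\sqrt\alpha\,(1-v_2).\tag{5.4}$$

*Proof.* With the quartic regularization, $b_s=-\sigma_s^2$.

**Gaussian priors.** By scaling we may take unit variances. Then $M_s(h)=v_sh$ with $v_s=1/(1+\sigma_s^2)$, and (2.3) gives the stated form of $(q,r)$.

The solution with $q=0$ is stable exactly when $\sqrt\alpha\beta^2\le1$. If $q\ne0$, the product of the two equations $q_s=\alpha_s\sigma_s^2v_s^2$ gives the first relation in (5.4). The identity $\sigma_1^2q_1=\sigma_2^2q_2$ gives the second. Along the line defined by the second relation, $v_1v_2$ increases from $0$ to $1$. So the pair $(q,r)$ in the statement is the only possible stable solution.

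Let $s_1\ge s_2\ge\cdots$ be the singular values of $\beta\xi/\sqrt N$, completed by zeros. Write $\varphi_k,z_k$ for the coordinates in the singular bases, and put $\varkappa=1+\beta^2r_1(x)$. Given $\varphi$, the $z_k$ are independent Gaussians with mean $s_k\varphi_k/\varkappa$ and variance $1/\varkappa$. The marginal density of $\varphi$ is a radial function times $\exp(\sum_ks_k^2\varphi_k^2/2\varkappa)$.

For $k\ge2$, condition on $\varrho^2=\varphi_1^2+\varphi_k^2$ and on the other coordinates of $\varphi$. The polar angle $\theta$ has density proportional to $e^{-t\sin^2\theta}$, with $t=\varrho^2(s_1^2-s_k^2)/2\varkappa$. The mean of $\sin^2\theta$ is at most $C/t$. Therefore
$$\max_{k\ge2}\langle\varphi_k^2\rangle\le\frac{C\langle\varkappa\rangle}{s_1^2-s_2^2},\qquad\langle z_k^2\rangle\le s_1^2\langle\varphi_k^2\rangle+1 .$$
The largest Wishart eigenvalues converge jointly to the Tracy-Widom point process [28]. In particular, $N^{2/3}(s_1^2-s_2^2)$ converges in law to a positive random variable. So both bounds are $o(N)$.

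By sign symmetry, the correlation matrix of each layer is diagonal in these bases. It follows that $\lambda_3\to0$ and
$$R=(\hat\varphi_1^1\hat\varphi_1^2,\ \hat z_1^1\hat z_1^2)+o(1),\qquad\hat z_1=s_1\hat\varphi_1/\varkappa+o(1),$$
where the superscripts label replicas. For slowly growing $\tau_N$, Proposition 4 and Corollary 6 give $(q^Y,r^Y)\to(q,r)$. Lemma 2(c) and (3.1) give $q^Y=(|\hat\varphi_1|^2,|\hat z_1|^2)+o(1)$ and $r(x)=r^Y+o(1)$. Together these statements prove replica symmetry.

**The converse.** Suppose that the model is replica symmetric for every $\beta$. Write $\Delta=\beta^2\Delta^0$ and $\psi(\beta)=\beta\,q(\beta)\cdot\Delta^0q(\beta)$, with $\psi(0)=0$. Choose $\beta_1$ so large that the solution with $q=0$ is unstable. By Theorem 2 and Lemma 7, $\psi(\beta_1)>0$.

The constant $C_0$ can be chosen uniformly for $\beta\le\beta_1$. Let $f_N(\beta)$ be $N^{-1}\mathbb E\log Z$, with the integral restricted to $|\hat x|\le C_0$. Gaussian integration by parts and direct differentiation give, respectively,
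$$f_N'=-\frac\beta2\,\mathbb E\langle R\cdot\Delta^0R\rangle,\qquad f_N''\ge-C,$$
where the average is the restricted one. Thus $-2f_N'\to\psi$, and $\psi(\beta)-2C\beta$ is nonincreasing. So $\psi$ has no upward jumps, and it takes every value in $(0,\psi(\beta_1))$.

Now $\alpha_s\sigma_s^2\,\mathbb EM_s(\sigma_sg)^2=\sigma_s^2q_s\le\beta_1\psi$. The left side is a positive, lower semicontinuous function of $\sigma_s>0$, and $\sigma_s$ stays bounded. Hence there are stable solutions with all $\sigma_s$ positive and arbitrarily small.

For a Gaussian prior, (5.1) is an equality. By Lemma 7, it remains to show that for a centered non-Gaussian prior $\mu$, inequality (5.1) holds strictly when $\sigma$ is small. With $\mathrm{He}_j$ the Hermite polynomials, put
$$F(g)=\int e^{\sigma gx-\sigma^2x^2/2}\mu(dx)=\sum_{j\ge0}\frac{\sigma^j\mu(x^j)}{j!}\,\mathrm{He}_j(g).$$
Then $\sigma M(\sigma g)=F'(g)/F(g)$. Let $F_0$ be the same function for the centered Gaussian with the same variance. Let $\ell\ge3$ be the first order at which the moments of the two laws differ.

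By hypercontractivity, for each $p$ these series and their derivatives converge in $L^p$ for small $\sigma$. By Jensen's inequality, $F$ and $F_0$ are at least $e^{-\sigma^2\mu(x^2)/2}$. Since $F=1+O(\sigma)$ and $F_0'=O(\sigma)$, we obtain in $L^2$
$$\frac{F'}F-\frac{F_0'}{F_0}=\frac{F'-F_0'}F-\frac{F_0'(F-F_0)}{FF_0}=\kappa\,\sigma^\ell\,\mathrm{He}_{\ell-1}+O(\sigma^{\ell+1}),$$
with a constant $\kappa\ne0$. The function $F_0'/F_0$ is a multiple of $g$. So the orthonormal Hermite coefficients $u_j$ of $M(\sigma g)$ satisfy $u_0=O(\sigma^\ell)$ and $|u_{\ell-1}|\ge c\sigma^{\ell-1}$. As $\ell-1\ge2$,
$$\sigma^2\,\mathbb EM'(\sigma g)^2-\mathbb EM(\sigma g)^2=\sum_j(j-1)u_j^2\ge u_{\ell-1}^2-u_0^2>0$$
for small $\sigma$. Hence both priors must be Gaussian. ∎

The proof of the converse applies unchanged to any connected architecture with centered priors satisfying (A) and the quartic regularization.

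## 6 Conclusions

The link between bipartite spin-glasses and the Marchenko-Pastur law works in both directions. In [1], a replica symmetric free energy produces the spectrum. Here the spectrum constrains the states: under (A) and (B), the scarcity of outliers forces pure states to be stable, whether or not the model is convex.

For symmetric priors, a glassy phase with finitely many states would have to saturate the Gaussian Poincaré inequality in every layer, and only Gaussian priors do so. The regularized analog bipartite model realizes this case. By (5.4) it is marginally stable throughout its glassy phase, with a single macroscopic eigenvalue. Once either prior is replaced by a symmetric light-tailed one, one macroscopic eigenvalue entails unboundedly many.

Several questions are not settled here. We do not determine the number of levels of replica symmetry breaking, nor when the de Almeida-Thouless condition is sufficient. Replica symmetry of fully Gaussian networks is proved only for the bipartite architecture. Non-Gaussian priors with Gaussian tails are not covered, because we have not established (2.5) for them.
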